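# On the sample state process with controlled diffusion and jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample state process of continuous-time reinforcement learning is meant to be the response of a controlled SDE to an action drawn afresh at every instant. When the action enters the diffusion or jump coefficient, its equation has so far had no meaning. We construct an Itô integral for all square-integrable adapted integrands, starting from an arbitrary rich Fubini extension. We prove that the sample state process exists and is the response of one fixed system to the sampled actions. Under any such integral, it coincides pathwise with the solution of the grid-sampling limit SDE of Bender and Nguyen. The orthogonality conditions of q-learning hold exactly and identify the q-function. For drift control, we show that finite-grid data converge, as a statistical experiment, to this model when the sensor noise is small compared with the mesh-size. They converge to the averaged model in the opposite regime, and we find the exact interpolation.

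**Keywords.** Exploration; Fubini extensions; Orthogonal martingale measures; Reinforcement learning; Stochastic integration.

## 1. Introduction

In the continuous-time theory of reinforcement learning founded in [WZZ20], an agent explores by drawing its action from a probability distribution. The algorithms of [JZ22, JZ23, FGLPS23, GLZ24] were derived from the *sample state process*, the state of the system when an independent draw is made at every instant. A continuum of independent draws is not jointly measurable in time and chance. Rich Fubini extensions [Su06, SZ09] repair this for time integrals, but they supply no stochastic integral. Bender and Nguyen [BN24b] therefore examined the sample state process only for drift control with additive noise. They found that the draws are averaged out, and concluded that the process does not describe a response to a randomized control. The usual remedy is to sample on a finite grid [STZ24, BN24a, JOZ25]. Refining the grid leads to the *grid-sampling limit SDE* of [BN24a, BN24b], in which the draws no longer appear.

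We show that the original model can be constructed, with controlled drift, diffusion and jumps. In Section 2, we build the missing integral and show that any integral obeying Itô's rules produces the limit random measures of [BN24a]. In Section 3, we obtain wellposedness under the hypotheses of [BN24b], and a correspondence of laws for arbitrary Borel policies. We also show that the path depends on the draws exactly when the diffusion or the jumps are randomized. Thus the case studied in [BN24b] is the degenerate one. Even there, the effect of the actions survives in integrals against the state, and Section 4 shows that these integrals identify the q-function. Section 5 determines when they can be observed from finite-grid data.

Apart from [BN24a, BN24b], the closest work is that of Kotlov [Ko26]. For diffusions without jumps, he characterizes dynamics driven by a cylindrical Brownian motion through joint approximation by ordinary controls. As in the martingale measure formulation of [KM90], the draws are replaced there by an integration variable. The nonstandard integrals of [An76, Ke84] allow integrands that oscillate on an infinitesimal grid, on special Loeb spaces. Our construction works over any given rich Fubini extension. It uses the notion of a one-way Fubini property from [HS06].

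## 2. Stochastic integration on rich Fubini extensions

Let $U=[0,1]^d$, and let $([0,T],\Lambda,\rho)$ be a complete extension of the Lebesgue measure space. A *Fubini extension* over a complete probability space $(\Omega,\mathcal F,\mathbb P)$ is an extension $(\mathcal W,Q)$ of $(\Lambda\otimes\mathcal F,\rho\otimes\mathbb P)$ in which every integral can be computed by iterated integration in either order. This includes the measurability of almost all sections and of the partial integrals.

We fix a Fubini extension $(\mathcal W_1,Q_1)$ over a space $(\Omega_1,\mathcal F_1,\mathbb P_1)$ and assume that it is *rich*. This means that it carries a $\mathcal W_1$-measurable process $\xi$ such that, for $\rho$-a.e. $t$, the *seed* $\xi_t$ is uniform on $U$ and independent of $\xi_s$ for $\rho$-a.e. $s$. Such extensions exist by [SZ09]. Sun's exact law of large numbers [Su06] gives

$$\int_0^T\psi(t,\xi_t)\,\rho(dt)=\int_0^T\!\!\int_U\psi(t,u)\,du\,\rho(dt)\quad\text{a.s.}\tag{2.1}$$

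for each integrable $\Lambda\otimes\mathcal B(U)$-measurable $\psi$. We call a $\Lambda$-measurable path *equidistributed* if it satisfies this identity for all Borel $\psi\ge0$. Applying (2.1) to a countable generating class shows that almost every path of $\xi$ is equidistributed [BN24b, Theorem 2.2].

Let $\nu_t(dz)$ be a Borel kernel on $\mathbb R^q_0=\mathbb R^q\setminus\{0\}$ with $\int_0^T\!\int|z|^2\nu_t(dz)dt<\infty$. A *Fubini basis* consists of a filtered space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions, a Fubini extension $(\mathcal W,Q)$ over it, a $p$-dimensional $\mathbb F$-Brownian motion $B$, and an $\mathbb F$-Poisson random measure $N$ with compensator $\nu_t(dz)dt$. We write $\mathbb F=(\mathscr F_t)_{t\le T}$. The σ-field of adapted sets,

$$\mathcal A=\{A\in\mathcal W: A_t\in\mathscr F_t\text{ for }\rho\text{-a.e. }t\},$$

contains the predictable σ-field $\mathcal P$. An *integrand* is a pair $H=(H^B,H^N)$, where $H^B$ is $\mathcal A$-measurable and $\mathbb R^p$-valued, and $H^N$ is $\mathcal A\otimes\mathcal B(\mathbb R^q_0)$-measurable and real-valued. Put

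$$(H,K)_t=H_t^B\cdot K_t^B+\int H_t^N(z)K_t^N(z)\,\nu_t(dz).$$

Let $\mathbb H$ be the Hilbert space of integrands with $\int(H,H)\,dQ<\infty$, and let $\mathbb H_1$ be the analogous space with $(\mathcal W_1,Q_1)$ in place of $(\mathcal A,Q)$.

If $g$ is $\mathcal A$-measurable and integrable, then $\int_0^\cdot g_s\rho(ds)$ is continuous. It is also adapted: by the Fubini property, its value at $t$ is orthogonal to every bounded $Z$ with $\mathbb E[Z|\mathscr F_t]=0$.

**Definition 2.1.** An *Itô integral* on a Fubini basis is a linear map $I$ from $\mathbb H$ to the square-integrable martingales starting at zero, such that:

- (I1) For predictable $H$, $I(H)=\int H^B\cdot dB+\int H^Nd\tilde N$.
- (I2) $\langle I(H),I(K)\rangle=\int_0^\cdot(H,K)_s\,\rho(ds)$.
- (I3) $I(H^B,0)$ is continuous, and $I(0,1_D)+\int_0^\cdot\!\int1_D\,\nu_s(dz)\rho(ds)$ is a counting process with unit jumps whenever $(0,1_D)\in\mathbb H$.

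For bounded predictable $\theta$, we then have

$$I(\theta H)=\int\theta\,dI(H),\tag{2.2}$$

because the difference has zero bracket by (I2).

A meaningful integral should also be computed by a system that is built without reference to the seeds. This is part (2) of the next theorem. A superscript $\omega_1$ denotes the section at $\omega_1\in\Omega_1$.

**Theorem 2.2.** *There is a Fubini basis over a space $(\Omega_2,\mathcal F_2,\mathbb P_2)$, called the environment, with $\mathcal W=\Lambda\otimes\mathcal F_2$ and an Itô integral $I_2$. It depends only on $(\Lambda,\rho)$, $p$ and $\nu$. Moreover, there is a Fubini basis over $\Omega=\Omega_1\times\Omega_2$, with the same $B$ and $N$ and an Itô integral $I$, such that:*

1. *$\mathbb P$ extends $\mathbb P_1\otimes\mathbb P_2$, and $\mathbb E[Z]=\int\mathbb E_2[Z^{\omega_1}]\,\mathbb P_1(d\omega_1)$ for integrable $Z$. Further, $Q$ extends $Q_1$ and $\mathcal F_1\subset\mathscr F_0$, so $\xi$ is $\mathcal A$-measurable.*
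2. *For every $H\in\mathbb H$, we have $I(H)^{\omega_1}=I_2(H^{\omega_1})$ for a.e. $\omega_1$.*
3. *Every square-integrable martingale starting at zero equals $I(H)$ for some $H\in\mathbb H$.*

We call the second basis the *canonical basis*.

*Proof.* **The environment.** Let $\mathfrak H$ be the Hilbert space of deterministic, $\Lambda$-measurable, square-integrable pairs $\phi=(\phi^B,\phi^N)$. Let $\Omega_2$ carry an isonormal Gaussian process over $L^2(\rho;\mathbb R^p)$, and an independent Poisson process on $([0,T]\times\mathbb R^q_0,\Lambda\otimes\mathcal B(\mathbb R^q_0))$ with intensity $\nu_t(dz)\rho(dt)$. The latter requires no topological assumptions [LP18, Chapters 3 and 12].

Let $\ell_t(\phi)$ be the Wiener integral of $1_{(0,t]}\phi^B$ plus the compensated Poisson integral of $1_{(0,t]}\phi^N$. This process is $L^2$-continuous and has independent increments. We fix a càdlàg version for each $\phi$. Let $(\mathscr G_t)$ be the usual augmentation of the filtration generated by all $\ell(\phi)$, and set $\mathcal F_2=\mathscr G_T$.

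The $\ell(\phi)$ are martingales satisfying (I2) and (I3), and their increments after time $t$ are independent of $\mathscr G_t$. Restriction to Borel $\phi$ defines $B$ and $N$. Proposition A.1, with a one-point space in place of $\Omega_1$, provides $I_2$.

Extend $\ell$ linearly and $(\cdot,\cdot)$ bilinearly to complex integrands. Let $\mathcal E(\phi)$ be the terminal value of the stochastic exponential of $\ell(\phi)$. For real $\phi$, put

$$\Psi(\phi)=\int_0^T\Big(-\tfrac12|\phi_t^B|^2+\int(e^{i\phi_t^N}-1-i\phi_t^N)\,d\nu_t\Big)\rho(dt),\qquad\phi^\sharp=(i\phi^B,e^{i\phi^N}-1).$$

We use the standard identities

$$\mathbb E_2[e^{i\ell_T(\phi)}]=e^{\Psi(\phi)},\qquad e^{i\ell_T(\phi)}=e^{\Psi(\phi)}\mathcal E(\phi^\sharp),\qquad\mathbb E_2[\mathcal E(\phi)\mathcal E(\psi)]=\exp\int_0^T(\phi,\psi)\,d\rho.\tag{2.3}$$

The last one also holds for complex integrands.

**The measure.** For $F\in\mathbb H_1$, the Fubini property gives $F^{\omega_1}\in\mathfrak H$ for a.e. $\omega_1$. Set $F^{\omega_1}=0$ otherwise, and define

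$$L_t^F(\omega_1,\omega_2)=\ell_t(F^{\omega_1})(\omega_2).$$

Let $\mathscr F_t^0$ be generated by $\mathcal F_1$ and all $L_s^F$ with $s\le t$. Its sets have their $\omega_1$-sections in $\mathscr G_t$. By (2.3),

$$\mathbb E_2\Big[\exp\Big(i\sum_jc_jL_{t_j}^{F_j}(\omega_1,\cdot)\Big)\Big]=\exp\Psi\Big(\sum_jc_j1_{(0,t_j]}F_j^{\omega_1}\Big)$$

for real $c_j$. The right-hand side is $\mathcal F_1$-measurable by the Fubini property of $Q_1$. The functional monotone class theorem shows that $\omega_1\mapsto\mathbb P_2(A^{\omega_1})$ is measurable for every $A\in\mathscr F^0_T$.

Define $\mathbb P(A)=\int\mathbb P_2(A^{\omega_1})\,\mathbb P_1(d\omega_1)$. Let $\mathcal F$ be the completion of $\mathscr F^0_T$, and let $\mathbb F$ be the usual augmentation of $(\mathscr F_t^0)$. Taking $F$ deterministic shows that $\mathbb P$ extends $\mathbb P_1\otimes\mathbb P_2$. Almost every section of an $\mathscr F_t$-measurable variable is $\mathscr G_t$-measurable.

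**The integral.** Integrating the corresponding properties of $\ell$ over $\omega_1$, we see that the $L^F$ are $\mathbb F$-martingales satisfying (I2) and (I3), and that $B$ and $N$ keep their properties in $\mathbb F$. Proposition A.1 yields $(\mathcal W,Q)$ and $I$, which proves (1).

Assertion (2) is immediate for $H=Z1_{(s,T]}F$, with $Z$ bounded and $\mathscr F_s$-measurable and $F\in\mathbb H_1$. By Proposition A.1, a general $H$ is a limit of finite sums $H_n$ of such integrands, and we may assume that $\sum_n\|H_n-H\|^2<\infty$. Almost every $\omega_1$-section of a $\mathcal W$-measurable function is $\Lambda\otimes\mathcal F_2$-measurable, since this holds for the generators of $\mathcal W$. By (1) and Doob's inequality, $H_n^{\omega_1}\to H^{\omega_1}$ and $I(H_n)^{\omega_1}\to I(H)^{\omega_1}$ in $L^2$ for a.e. $\omega_1$. The continuity of $I_2$ gives (2).

**Representation.** For $C\in\mathcal F_1$ and $F\in\mathbb H_1$, let $V_t=1_C\exp(iL_t^F+\Psi(1_{(t,T]}F))$. Then $|V|\le1$, and $V=V_0+I(V_-F^\sharp)$ by (2.2), (2.3) and (2). The variables $V_T$ are total in $L^2(\mathcal F)$. The space $L^2(\mathcal F_1)\oplus\{I(H)_T:H\in\mathbb H\}$ is closed, so it equals $L^2(\mathcal F)$. This proves (3). ∎

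**Remark 2.3.** The product measure must be extended, whatever the environment. Let $S:L^2(\rho)\to L^2(\mathbb P_2)$ be any linear isometry, and let $H_t=\Phi^{-1}(\xi_t^{(1)})$, where $\Phi$ is the standard normal distribution function. Suppose that a product-measurable $Z$ has sections $Z^{\omega_1}=S(H^{\omega_1})$. For each $Z'\in L^2(\mathbb P_2)$, (2.1) gives $\mathbb E_2[Z^{\omega_1}Z']=\int H^{\omega_1}S^*Z'\,d\rho=0$ a.s. Hence $Z=0$, although $\mathbb E[Z^2]=T$.

The next theorem shows that Definition 2.1 leaves no choice in the resulting dynamics.

**Theorem 2.4.** *Consider any Fubini basis with an Itô integral, and any $\mathcal A$-measurable process $\xi$ with a.s. equidistributed paths. There are $\mathbb F$-white noise martingale measures $M_B=(M_{B^{(l)}})_{l\le p}$ with intensity $dt\,du$, and an $\mathbb F$-Poisson random measure $M_J$ with compensator $\mu_J=\nu_t(dz)\,du\,dt$, such that*

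$$I(Y(\xi))=\int Y_s^B(u)\cdot M_B(ds,du)+\int Y_s^N(u,z)\,\tilde M_J(ds,dz,du)\tag{2.4}$$

*for every predictable field $Y$ with $\mathbb E\int_0^T\!\int_U(Y(u),Y(u))_s\,du\,ds<\infty$. These random measures are mutually independent and independent of $\mathscr F_0$.*

*Proof.* Put $M_{B^{(l)}}(t,C)=I(1_C(\xi)e_l,0)_t$. These martingales are continuous. By (I2) and equidistribution,

$$\langle M_{B^{(l)}}(\cdot,C),M_{B^{(k)}}(\cdot,C')\rangle_t=\delta_{lk}\,t\,|C\cap C'|.$$

Lévy's characterization shows that they form independent white noises.

For a Borel set $D$ with $\mu_J(D)<\infty$, (I3) and equidistribution show that

$$N_t^D=I\big(0,1_D(\cdot,\cdot,\xi)\big)_t+\mu_J(D\cap\{s\le t\})$$

is a counting process. The map $D\mapsto N_T^D$ is a.s. additive and $L^2$-continuous. It therefore has a modification $M_J$ which is a point process [DV08, Section 9.1]. By (2.2), $M_J(D\cap\{s\le t\})=N_t^D$. Taking $D=\{|z|>1/k\}$ shows that no two atoms have the same time coordinate. Since the compensator $\mu_J$ is deterministic, $M_J$ is Poisson [JS03, Theorem II.4.8]. Brownian motions and a Poisson random measure in a common filtration are independent of each other and of $\mathscr F_0$ [IW89, Theorem II.6.3].

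By (2.2), identity (2.4) holds when $Y$ is a deterministic indicator times a bounded predictable process. Such fields are total. Both sides of (2.4) are isometries in $Y$, by (I2) and equidistribution, so the identity extends. ∎

## 3. The sample state process

Let $b(t,x,\alpha)\in\mathbb R^m$, $a(t,x,\alpha)\in\mathbb R^{m\times p}$ and $\gamma(t,x,\alpha,z)\in\mathbb R^m$ be Borel coefficients. Let $\mathbf h(t,x,u)$ be a Borel randomized policy, and let $\pi(\cdot|t,x)$ be the law of $\mathbf h(t,x,\cdot)$ under $du$. The subscript $\mathbf h$ means that $\alpha=\mathbf h(t,x,u)$ has been substituted. With stochastic integrals understood through $I$, the *sample SDE* is

$$\begin{aligned}X_t=x&+\int_0^tb(s,X_{s-},\alpha_s)\,\rho(ds)+\int_0^ta(s,X_{s-},\alpha_s)\,dB_s\\&+\int_0^t\!\!\int\gamma(s,X_{s-},\alpha_s,z)\,\tilde N(ds,dz),\qquad\alpha_s=\mathbf h(s,X_{s-},\xi_s).\end{aligned}\tag{3.1}$$

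The grid-sampling limit SDE is

$$X_t=x+\int_0^t\!\!\int_Ub_{\mathbf h}\,du\,ds+\int_0^t\!\!\int_Ua_{\mathbf h}\,M_B(ds,du)+\int_0^t\!\!\int\gamma_{\mathbf h}\,\tilde M_J(ds,dz,du),\tag{3.2}$$

with coefficients evaluated at $(s,X_{s-},u)$. Solutions are required to be càdlàg and adapted, and to satisfy

$$\mathbb E\int_0^T\!\!\int_U\Big(|b_{\mathbf h}|+\|a_{\mathbf h}\|_{\rm F}^2+\int|\gamma_{\mathbf h}|^2d\nu_s\Big)(s,X_{s-},u)\,du\,ds<\infty.\tag{3.3}$$

By equidistribution, (3.3) makes every term in (3.1) well defined. The controlled generator is

$$\mathcal L^\alpha f=b\cdot\nabla f+\tfrac12\operatorname{tr}(aa^{\mathsf T}\nabla^2f)+\int\big(f(\cdot+\gamma)-f-\gamma\cdot\nabla f\big)\,d\nu_t,$$

and the exploratory generator is $\mathcal L_{\mathbf h}=\int\mathcal L^\alpha\,\pi(d\alpha|t,x)$.

**Assumption 3.1.** The maps $x\mapsto b_{\mathbf h}(t,x,\cdot)$, $x\mapsto a_{\mathbf h}(t,x,\cdot)$ and $x\mapsto\gamma_{\mathbf h}(t,x,\cdot,\cdot)$ are Lipschitz into $L^1(du)$, $L^2(du)$ and $L^2(du\,\nu_t(dz))$, respectively, uniformly in $t$. The function

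$$t\mapsto\int_U\Big(|b_{\mathbf h}|^2+\|a_{\mathbf h}\|_{\rm F}^2+\int|\gamma_{\mathbf h}|^2d\nu_t\Big)(t,0,u)\,du$$

is finite and integrable.

Under this assumption, [BN24b, Theorem 4.2] gives a pathwise unique strong solution of (3.2), with $\mathbb E\sup_t|X_t|^2\le C(1+|x|^2)$.

**Theorem 3.2.**

1. *In the setting of Theorem 2.4, a process solves (3.1) if and only if it solves (3.2).*
2. *Under Assumption 3.1, (3.1) has a unique solution, which is independent of $\mathscr F_0$. The joint law of the solutions for any family of such policies depends neither on the basis nor on the Itô integral.*
3. *Under Assumption 3.1, let $X[v]$ denote the solution on the environment when a deterministic equidistributed path $v$ replaces $\xi$. The solution on the canonical basis satisfies*
$$X(\omega_1,\cdot)=X[\xi(\omega_1)]\quad\mathbb P_2\text{-a.s., for a.e. }\omega_1.$$
4. *For arbitrary Borel coefficients and policies, the laws of solutions of (3.1), on bases extending $(\mathcal W_1,Q_1,\xi)$, are exactly the solutions of the martingale problem for $(\mathcal L_{\mathbf h},\delta_x)$ that satisfy (3.3).*

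Part (3) is the response property questioned in [BN24b]: the agent draws a seed path, and a fixed system is run with that path. If a piecewise constant path is inserted in the same equation, (I1) returns the grid-sampling SDE. By (2), for a.e. $t$ the action $\alpha_t$ on the canonical basis has conditional law $\pi(\cdot|t,X_{t-})$ given $X$.

*Proof.* For (1), the drift terms agree pathwise by equidistribution, and the martingale terms agree by (2.4). Part (2) follows because the solution of (3.2) is a fixed measurable function of $(M_B,M_J)$.

Parts (1) and (2) apply on the environment with $v$ in place of $\xi$, so $X[v]$ is well defined. By Theorem 2.2(2), almost every section $X^{\omega_1}$ solves the equation with $v=\xi(\omega_1)$. Uniqueness gives (3).

In (4), one inclusion follows from Itô's formula for (3.2). Conversely, take a solution of the martingale problem satisfying (3.3), and put $A=\int_Ua_{\mathbf h}a_{\mathbf h}^{\mathsf T}du$. Write $\nu_t(dz)du$ as an image of Lebesgue measure. By [JS03, Theorems II.2.42 and III.2.26], the law is realized by a process $X'$ with the drift and jump terms of (3.2) and continuous martingale part $\int A^{1/2}dW$, for a Brownian motion $W$.

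The operator $f\mapsto\int_Ua_{\mathbf h}f\,du$ equals $A^{1/2}V$ for a predictable partial isometry $V$. With an independent white noise $M''$, the formula

$$M_B'(f)=\int Vf\cdot dW+\int(f-V^*Vf)\cdot dM''$$

defines a white noise with $\int a_{\mathbf h}\,dM_B'=\int A^{1/2}dW$, as in [KM90]. Thus $X'$ solves (3.2) with some drivers $M'=(M_B',M_J')$.

We now glue this solution to the canonical basis, in the manner of Yamada and Watanabe. Let $\Gamma$ be the conditional law of $X'$ given $M'$, and write $M=(M_B,M_J)$. On the product of $\Omega$ with the Skorokhod space, take the measure $\mathbb P(d\omega)\Gamma(M(\omega),dX)$ and the augmented product filtration. If a bounded functional $g$ depends only on the path up to time $t$, then $\Gamma g(M')$ depends only on $M'$ up to time $t$, because later increments of $M'$ are independent of the past. Hence all $\mathbb F$-martingales remain martingales. Proposition A.1 applies again and yields an Itô integral with the same $M$. Since $(X,M)$ has the law of $(X',M')$, the process $X$ solves (3.2), and therefore (3.1). ∎

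We next determine when the averaging effect of [BN24b] removes the seeds from the path.

**Theorem 3.3.** *Let Assumption 3.1 hold, and work on the canonical basis. Every square-integrable functional $Z$ of $(M_B,M_J)$ satisfies*

$$\mathbb E[Z\,|\,\mathcal F_1\otimes\mathcal F_2]=\mathbb E[Z\,|\,B,N].\tag{3.4}$$

*For each $t$, for a.e. $\omega_1'$ and then for a.e. $\omega_1$,*

$$\mathbb E_2\big|X_t^{\omega_1}-X_t^{\omega_1'}\big|^2=2\,\mathbb E\big|X_t-\mathbb E[X_t|B,N]\big|^2.\tag{3.5}$$

*Moreover, the following are equivalent:*

- (a) *$X$ has a version that does not depend on $\omega_1$.*
- (b) *$X$ has an $\mathcal F_1\otimes\mathcal F_2$-measurable version.*
- (c) *For $dt\otimes\mathbb P$-a.e. $(t,\omega)$, the functions $a_{\mathbf h}(t,X_{t-},\cdot)$ and, for $\nu_t$-a.e. $z$, $\gamma_{\mathbf h}(t,X_{t-},\cdot,z)$ are a.e. constant on $U$.*

*Proof.* By totality, it suffices to prove (3.4) for $Z=\exp(iI(f(\xi))_T)$, where $f$ is a deterministic square-integrable Borel field. By (2.3) and equidistribution, $Z^{\omega_1}=c\,\mathcal E(f^\sharp(\xi(\omega_1)))$ for a constant $c$. Put $g=\int_Uf^\sharp(u)\,du$. For each complex $\phi\in\mathfrak H$, (2.3) and (2.1) give, for a.e. $\omega_1$,

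$$\mathbb E_2[Z^{\omega_1}\mathcal E(\phi)]=c\exp\int_0^T\big(f^\sharp(\xi(\omega_1)),\phi\big)\,d\rho=c\exp\int_0^T(g,\phi)\,d\rho=\mathbb E_2[c\,\mathcal E(g)\mathcal E(\phi)].$$

The variables $1_C\mathcal E(\phi)$, $C\in\mathcal F_1$, are total in $L^2(\mathbb P_1\otimes\mathbb P_2)$. Hence $\mathbb E[Z|\mathcal F_1\otimes\mathcal F_2]=c\,\mathcal E(g)$. This variable is $\sigma(B,N)$-measurable because $g$ is Borel, and (3.4) follows.

Let $Z$ be a coordinate of $X_t$, and put $\hat Z=\mathbb E[Z|B,N]$. By (3.4), for each $Z'\in L^2(\mathbb P_2)$ we have $\mathbb E_2[Z^{\omega_1}Z']=\mathbb E_2[\hat ZZ']$ for a.e. $\omega_1$. Taking first $Z'=\hat Z$ and then $Z'=Z^{\omega_1'}$ gives $\mathbb E_2[Z^{\omega_1}Z^{\omega_1'}]=\mathbb E[\hat Z^2]$. Also, $\mathbb E_2[(Z^{\omega_1})^2]=\mathbb E[Z^2]$, since $Z$ is independent of $\mathcal F_1$. This proves (3.5).

Clearly (a) implies (b). Denote averages over $u$ by a bar, and put

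$$R=X-x-\int\bar b_{\mathbf h}\,ds-\int\bar a_{\mathbf h}\,dB-\int\bar\gamma_{\mathbf h}\,d\tilde N=\int(a_{\mathbf h}-\bar a_{\mathbf h})\,dM_B+\int(\gamma_{\mathbf h}-\bar\gamma_{\mathbf h})\,d\tilde M_J.$$

Condition (c) says that $R=0$. The integrands on the right are centered in $u$, so $R_T$ is orthogonal to the constants and to all classical integrals against $B$ and $\tilde N$. By the classical martingale representation theorem, it is orthogonal to $L^2(\sigma(B,N))$. Under (b), identity (3.4) shows that $X$, and hence $R_T$, is $\sigma(B,N)$-measurable. Thus $R=0$.

Conversely, if $R=0$, then $X$ solves a classical SDE driven by $(B,N)$, whose coefficients are Lipschitz by Jensen's inequality. It is then a function of $(B,N)$, which gives (a). ∎

For example, take $d=p=1$ and $dX_t=\Phi^{-1}(\xi_t)dB_t$. Then $X$ is a Brownian motion independent of the seeds. Yet, in the same environment, a different seed path produces a different trajectory. Independence of the seeds therefore does not mean that the system ignores them.

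## 4. q-learning under idealized sampling

Learning algorithms weight each state increment by a function of the action that produced it. Accordingly, we call $H_t=\varphi(t,X_{t-},\alpha_t)$, with $\varphi$ bounded and Borel, a *test process*. We define $H\bullet X=\int H\,dX$ by multiplying the three integrands in (3.1) by $H$.

These integrals contain more information than the path. In the example of [BN24b, Section 2],

$$dX_t=\Phi^{-1}(\xi_t)\,\rho(dt)+\sigma\,dB_t,$$

the path is $x+\sigma B$, exactly as if the control had no effect. However, Theorem 2.4 gives

$$\int_0^t\Phi^{-1}(\xi_s)\,dX_s=t+\sigma B_t'$$

for a Brownian motion $B'$ independent of $B$. In the uncontrolled system, the term $t$ is absent.

Let Assumption 3.1 hold. Let $J\in C^{1,2}$ have a bounded Hessian and satisfy $|\partial_tJ|\le C(1+|x|^2)$. With derivatives evaluated at $(s,X_{s-})$, define

$$\begin{aligned}\int_0^tH\,dJ:={}&\int_0^tH\,\partial_tJ\,d\rho+\int_0^t\nabla J\cdot d(H\bullet X)+\frac12\sum_{i,j}\int_0^t\partial_{ij}J\,d[H\bullet X^i,X^j]^c\\&+\sum_{s\le t}\Delta(H\bullet X)_s\cdot\int_0^1\big(\nabla J(s,X_{s-}+\theta\Delta X_s)-\nabla J(s,X_{s-})\big)\,d\theta.\end{aligned}\tag{4.1}$$

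This expression uses only $H$, $X$ and $H\bullet X$, and does not involve the coefficients. On a finite sampling grid, the same expression equals the classical integral of $H$ against $J(\cdot,X)$, by Itô's formula.

Let $\mathsf m=dt\,\mathbb P(X_t\in dx)\,\pi(d\alpha|t,x)$, and let $r\in L^1(\mathsf m)$ be a running reward. Put $q^J=\partial_tJ+\mathcal L^\alpha J+r$. If $J$ is the value function of a policy, which need not be $\pi$, then $q^J$ is its undiscounted q-function in the sense of [JZ23].

**Theorem 4.1.** *Let $\hat q\in L^1(\mathsf m)$.*

1. *The identity*
$$\mathbb E\Big[\int_0^TH\,dJ+\int_0^TH_t\,(r-\hat q)(t,X_{t-},\alpha_t)\,\rho(dt)\Big]=0$$
*holds for every test process if and only if $\hat q=q^J$ $\mathsf m$-a.e.*
2. *The process $J(t,X_t)+\int_0^t(r-\hat q)(s,X_{s-},\alpha_s)\,\rho(ds)$ is a martingale if and only if $\int(\hat q-q^J)(t,x,\alpha)\,\pi(d\alpha|t,x)=0$ $\mathsf m$-a.e.*

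*Proof.* By Theorem 2.4, $H\bullet X$ has the form (3.2), with each coefficient multiplied by $\varphi_{\mathbf h}$. Insert this in (4.1) and compensate the sum over jumps. We obtain

$$\int_0^tH\,dJ=\int_0^t\!\!\int\varphi\,(\partial_tJ+\mathcal L^\alpha J)\,\pi(d\alpha|s,X_{s-})\,ds+\text{a local martingale}.$$

The local martingale is a martingale. Indeed, $\nabla J$ has linear growth and $\mathbb E\sup_t|X_t|^2<\infty$, so the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities apply to the first-order term. The sum over jumps is dominated by the integrable variable $C\sum_s|\Delta X_s|^2$.

The expectation in (1) therefore equals $\int\varphi\,(q^J-\hat q)\,d\mathsf m$, which proves (1). For $H=1$, (4.1) equals $J(t,X_t)-J(0,x)$. Thus the process in (2) has drift $\int(q^J-\hat q)\,d\pi$, which proves (2). ∎

The orthogonality conditions behind the online algorithms of [JZ23] are thus exact under idealized sampling, including off-policy. The martingale property alone determines only the policy average of the q-function.

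## 5. Grid-sampling through a noisy sensor

It remains to decide whether the integrals $H\bullet X$ reflect information that an agent can obtain. We answer this for drift control with additive noise, the setting of [BN24b, Section 2]. Take $m=p$, $a=\mathrm{Id}$, $\nu=0$ and $x=0$. The unknown parameter is a bounded Borel function $\beta=b_{\mathbf h}$. Write $\bar\beta=\int_U\beta\,du$ and $\beta^\circ=\beta-\bar\beta$.

On the canonical basis, set $X=B$ and

$$Z^\beta=\exp\Big(\int_0^T\beta(t,X_t,\xi_t)\cdot dX_t-\frac12\int_0^T|\beta(t,X_t,\xi_t)|^2\rho(dt)\Big).$$

The measure $\mathbb P^\beta=Z^\beta\mathbb P$ leaves the law of the seeds unchanged, so it has a Fubini extension by Proposition A.1. By Girsanov's theorem, $H\mapsto I(H)-\int H\cdot\beta\,d\rho$ extends from bounded integrands to an Itô integral under $\mathbb P^\beta$, and $X$ solves the sample SDE with drift $\beta$. Thus $Z^\beta$ is the likelihood for an observer of the seeds and of the integrals against $X$. An observer of the seeds and the path alone has likelihood $Z^{\bar\beta}$, because the centered part of $M_B$ is independent of $(\mathcal F_1,B)$.

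Now let $\Pi_n$ be the uniform grid with mesh-size $h_n=T/n$. Let $\xi^{\Pi_n}$ be constant on its intervals, with independent uniform values $\xi_1,\dots,\xi_n$. Consider

$$dX_t=\beta(t,X_t,\xi_t^{\Pi_n})\,dt+dB_t,\qquad dY_t=X_t\,dt+\varepsilon_n\,dW_t,$$

where $W$ is a further independent Brownian motion and $\varepsilon_n\ge0$. The agent records the seeds and $Y$. Let $P_n^\beta$ be the law of this record, and put $\hat Z_n^\beta=dP_n^\beta/dP_n^0$. Define

$$\kappa(\lambda)=1-\frac{1-e^{-\lambda}}{\lambda},\qquad\kappa(0)=0,\qquad\kappa(\infty)=1.$$

**Theorem 5.1.** *Suppose that $\varepsilon_n\to0$ and $h_n/\varepsilon_n\to\lambda\in[0,\infty]$. Put $\beta_\lambda=\bar\beta+\sqrt{\kappa(\lambda)}\,\beta^\circ$. Under $P_n^0$, the family $(\hat Z_n^\beta)_\beta$ converges in finite-dimensional distributions to $(Z^{\beta_\lambda})_\beta$. Moreover, with $\delta=\beta-\beta'$, the relative entropies satisfy*

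$$\mathrm{KL}(P_n^\beta\,|\,P_n^{\beta'})\longrightarrow\frac12\,\mathbb E^\beta\int_0^T\Big(|\bar\delta(t,X_t)|^2+\kappa(\lambda)\int_U|\delta^\circ(t,X_t,u)|^2du\Big)dt.\tag{5.1}$$

The first assertion is convergence of experiments in the sense of Le Cam [Va98, Chapter 9]. For $\lambda=\infty$, which includes exact observation, the limit is the sample state process together with its integrals. For $\lambda=0$, only the averaged equation of [BN24b] is visible, and no test can asymptotically distinguish two drifts with the same policy average.

*Proof.* Work under $\beta=0$, so that $X=B$. By Girsanov's theorem, $\hat Z_n^\beta=\mathbb E[Z_n^\beta(B)\,|\,\xi^{\Pi_n},Y]$, where $Z_n^\beta(B)$ is the terminal value of the stochastic exponential of $\int\beta(t,B_t,\xi_t^{\Pi_n})\cdot dB_t$. Write $\kappa=\kappa(\lambda)$.

**Covariances.** Let $Sf=\int_0^\cdot f$ on $L^2[0,T]$. By Gaussian conditioning, the variables $\mathbb E[\int f\cdot dB\,|\,Y]$ have covariance operator

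$$K_n=S^*S(S^*S+\varepsilon_n^2)^{-1},$$

acting componentwise. Here $K_n=\mathrm{Id}$ if $\varepsilon_n=0$. We have $0\le K_n\le\mathrm{Id}$, and $K_n\to\mathrm{Id}$ strongly. The operator $S^*S$ inverts $-\partial^2$ with a Neumann condition at $0$ and a Dirichlet condition at $T$. Hence, for $\varepsilon=\varepsilon_n>0$ and $s\le t$, the kernel of $K_n$ is

$$\frac{e^{-(t-s)/\varepsilon}}{2\varepsilon}\cdot\frac{(1+e^{-2s/\varepsilon})(1-e^{-2(T-t)/\varepsilon})}{1+e^{-2T/\varepsilon}}.\tag{5.2}$$

For $f\in L^2(dt\,du)$, put $f_n(t)=f(t,\xi_t^{\Pi_n})$. We claim that, in $L^1$,

$$\langle f_n,g_n\rangle\to\langle f,g\rangle,\qquad\langle f_n,K_ng_n\rangle\to\langle\bar f,\bar g\rangle+\kappa\langle f^\circ,g^\circ\rangle.\tag{5.3}$$

The first limit is the case $\varepsilon_n=0$ of the second. Since $\mathbb E\|f_n\|^2=\|f\|^2$, bilinearity and density reduce the claim to scalar products $f=f_1(t)f_2(u)$ and $g=g_1(t)g_2(u)$. We may take $f_1,g_1\in C_c(0,T)$, and each of $f_2,g_2$ either equal to one or bounded and centered.

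If $f_2$ or $g_2$ equals one, the claim follows from $K_n\to\mathrm{Id}$ and the law of large numbers. If both are centered, write

$$\langle f_n,K_ng_n\rangle=\sum_{i,j}c_{ij}f_2(\xi_i)g_2(\xi_j),\qquad c_{ij}=\langle f_11_i,K_n(g_11_j)\rangle,$$

where $1_i$ is the indicator of the $i$-th grid interval. Bessel's inequality gives $\sum_ic_{ij}^2\le Ch_n^2$ for each $j$. The variance is therefore at most $C\sum_{i,j}c_{ij}^2=O(h_n)$. The mean is $\sum_ic_{ii}\int_Uf_2g_2\,du$. The second factor in (5.2) tends to one locally uniformly on $(0,T)^2$, and

$$\int_0^h\!\!\int_0^h\frac{e^{-|t-s|/\varepsilon}}{2\varepsilon}\,ds\,dt=h\,\kappa(h/\varepsilon).$$

Thus $\sum_ic_{ii}\to\kappa\int_0^Tf_1g_1\,dt$, which proves (5.3).

**Conditionally independent copies.** Given $Y$, draw independent copies $B^1,B^2,\dots$ from the conditional law of $B$, independently of the seeds. Given the seeds, the variables $M_n^j(f)=\int f_n\cdot dB^j$ are jointly Gaussian. Their covariance is $\langle f_n,g_n\rangle$ within one copy and $\langle f_n,K_ng_n\rangle$ between different copies. By (5.3), they converge jointly in law to

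$$M^j(f)=\int\bar f\cdot dB+\sqrt\kappa\,M_B(f^\circ)+\sqrt{1-\kappa}\,M_j'(f^\circ),$$

where the $M_j'$ are further independent white noises. Each $M^j$ is a white noise whose total mass process is $B$.

Let $Z^\beta(M^j)$ denote $Z^\beta$, written through (2.4), with $M^j$ in place of $M_B$. Then the $Z_n^\beta(B^j)$ converge in law to the $Z^\beta(M^j)$, jointly for finitely many $\beta$ and $j$. To see this, approximate $\beta(t,B_t,u)$ in $L^2(dt\,du\,d\mathbb P)$ by finite sums $\sum_l\theta_l(B)f^l(t,u)$. Here $f^l$ vanishes before some time $s_l$, and $\theta_l$ is a bounded continuous function of finitely many values of $B$ up to time $s_l$. For these sums, the convergence follows from that of the $M_n^j$ and from (5.3). The seeds are uniform and independent of $B^j$, so the approximation errors in both terms of the exponent are small uniformly in $n$.

**Likelihoods.** Conditional independence gives

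$$\mathbb E\Big|\hat Z_n^\beta-\frac1k\sum_{j=1}^kZ_n^\beta(B^j)\Big|^2\le\frac{e^{T\|\beta\|_\infty^2}}{k}.$$

The same estimate holds in the limit, with $\mathbb E[Z^\beta(M^1)|M_B]$ in place of $\hat Z_n^\beta$. Let first $n\to\infty$ and then $k\to\infty$. It follows that the $\hat Z_n^\beta$ converge jointly to these conditional expectations. Integrating out the Gaussian noise $M_1'$ gives

$$\mathbb E[Z^\beta(M^1)|M_B]=\exp\Big(\int\beta_\lambda\cdot dM_B-\frac12\int_0^T\!\!\int_U\big(|\bar\beta|^2+\kappa|\beta^\circ|^2\big)\,du\,dt\Big)=Z^{\beta_\lambda}.$$

By Jensen's inequality, all positive and negative moments of $\hat Z_n^\beta$ are bounded in $n$. The relative entropies therefore converge to that of $\mathbb P^{\beta_\lambda}$ with respect to $\mathbb P^{\beta_\lambda'}$. This is the right-hand side of (5.1), since the path $X$ has the same law under $\mathbb P^{\beta_\lambda}$ and $\mathbb P^\beta$. ∎

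**Remark 5.2.** The policy need not see the true state. The drift may be replaced by uniformly bounded nonanticipating processes whose $L^2(dt\,d\mathbb P)$-distance from $\beta(t,X_t,\xi_t^{\Pi_n})$ tends to zero under $\beta=0$. This changes the likelihoods by $o(1)$ in $L^1$. For bounded continuous coefficients and continuous policies, it covers actions computed from a consistent estimate of the state and held between grid points. We do not treat noisy observation with controlled diffusion or jumps.

## Appendix A. Extension to all adapted integrands

Richness is not used in this appendix.

**Proposition A.1.** *Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions and extend $(\Omega_1,\mathcal F_1,\mathbb P_1)$, with $\mathcal F_1\subset\mathscr F_0$.*

1. *The σ-field $\mathcal W$ generated by $\mathcal W_1$ and $\Lambda\otimes\mathcal F$ carries a Fubini extension $Q$ which extends $Q_1$.*
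2. *The integrands $Z1_{(s,T]}F$, with $Z$ bounded and $\mathscr F_s$-measurable and $F\in\mathbb H_1$, are total in $\mathbb H$.*
3. *Suppose that the space carries $B$ and $N$ as in Section 2, and square-integrable martingales $(L^F)_{F\in\mathbb H_1}$ starting at zero and satisfying (I2) and (I3). Suppose also that $L^F$ is the classical integral when $F$ is deterministic and Borel. Then there is a unique Itô integral with $I(F)=L^F$.*

*Proof.* (1) Consider the sets $A\in\mathcal W$ for which both iterated integrals of $1_A$ are meaningful and equal. They form a Dynkin system. For $A=A_1\cap([0,T]\times C)$, with $A_1\in\mathcal W_1$ and $C\in\mathcal F$, both integrals equal $\int1_{A_1}\mathbb P(C|\mathcal F_1)\,dQ_1$. These sets form a π-system generating $\mathcal W$. The common value thus defines a measure $Q$ on $\mathcal W$, and monotone convergence extends the Fubini property to functions.

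(2) Let $H\in\mathbb H$ be orthogonal to all the stated integrands. Take $F\in\mathbb H_1$ and a bounded $\mathcal F$-measurable $Z$, and let $Z_t=\mathbb E[Z|\mathscr F_t]$ be càdlàg. Approximation by simple predictable processes shows that $H$ is orthogonal to $Z_-F$. We have $Z_{t-}=Z_t$ $Q$-a.e., and $(H,F)_t$ is $\mathscr F_t$-measurable for a.e. $t$. By the Fubini property,

$$\int Z\,(H,F)\,dQ=\int_0^T\mathbb E[Z(H,F)_t]\,\rho(dt)=\int_0^T\mathbb E[Z_{t-}(H,F)_t]\,\rho(dt)=0.$$

By the definition of $\mathcal W$, the products $ZF$ are total among all square-integrable $\mathcal W$-measurable pairs, adapted or not. Hence $H=0$.

(3) By (2.2), we must set $I(Z1_{(s,T]}F)_t=Z(L_t^F-L_{s\wedge t}^F)$. Property (I2) holds for finite sums of these integrands. Thus $I$ is well defined and isometric, and it extends uniquely to $\mathbb H$ by (2). Properties (I1), (I2) and the continuity in (I3) pass to $L^2$-limits.

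It remains to check the counting property. Let $(0,1_D)\in\mathbb H$. By (2), $D$ belongs, up to a null set, to the σ-field generated by $\mathcal W_1\otimes\mathcal B(\mathbb R^q_0)$ and $\mathcal P$. It can therefore be approximated in measure by finite unions $\bigcup_j(D_j\cap R_j)$, where the $D_j\in\mathcal W_1\otimes\mathcal B(\mathbb R^q_0)$ have finite measure and the $R_j$ are disjoint predictable rectangles. For such a union, the process in (I3) is $\sum_j\int1_{R_j}dN^j$, where $N^j$ is the counting process associated with $D_j$. This is a counting process with unit jumps, because the $R_j$ are disjoint. By Doob's inequality, the approximations converge uniformly in time, a.s. along a subsequence. A uniform limit of such counting paths is again one. ∎
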